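# Optimal Tests for Staggered Breaks in Large Linear Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the stability of a regression with $p\to\infty$ coefficients, each of which may break once at its own unknown date, with at most $K$ distinct dates in all. Under a Gaussian design, we show that the exponential Wald tests of Gupta and Seo (2025), which were derived for a common date, solve this maximin problem once their two free inputs are chosen correctly. The tuning constant must equal the normalized break energy per date. The weight on dates must be uniform in log-odds, with an atom at each trimming point. We obtain the exact limiting maximin power when there are many dates and the sharp detection constant when there are few. When the trimming shrinks polynomially in the sample size $T$, the energy needed for detection rises with $K$ from order $\sqrt{p\log\log T}$ to order $\sqrt{p\log T}$, with transitions at $K\asymp(\log T)^{1/4}$ and $K\asymp(\log T)^{1/2}$. We also give tests that do not require $K$.

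## 1. Introduction

This paper asks how to test the stability of a large linear model when its coefficients need not change together. Each of $p$ coefficients may break once, and at most $K$ distinct dates occur. We call such a break *staggered*. The usual common break has $K=1$. Taking $K=p$ leaves the timing free, as when a reform reaches different sectors at different times. We determine, as a function of $K$, how much total change is needed for detection and which test detects it.

Our starting point is Gupta and Seo (2025), henceforth GS. Building on Andrews and Ploberger (1994) and Gupta and Seo (2023), they standardize the Wald process and form an exponential average $Exp\mathcal Z_T(\mathfrak c)$. They study its weighted average power against a common break. The statistic depends on a constant $\mathfrak c$ and a weight $J$ over dates, which that criterion leaves to the user. Staggered breaks turn out to determine both.

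For fixed $p$, optimal tests against several or many changes are developed by Nyblom (1989), Andrews, Lee and Ploberger (1996) and Elliott and Müller (2006). In growing dimension, the closest result is that of Liu, Gao and Samworth (2021), who refine Enikeeva and Harchaoui (2019). They show that a dense common change in a Gaussian mean vector becomes detectable at energy $2\sqrt{p\log\log T}$. Pilliat, Carpentier and Verzelen (2023) give optimal rates for detecting each of several changes individually, and Chan and Walther (2015) treat sparse aligned signals. Series-specific dates appear in Joseph and Wolfson (1992) and, more recently, in Tang, Zhuang and Zhou (2026). We know of no earlier result on how the detection boundary, or the maximin power, depends on the number of dates over which the coordinates are spread.

To describe the answer, let $N-2$ be the length of the range of admissible dates on the log-odds scale. The boundary is of order
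$$K\sqrt{p\log(1+N/K^2)}.$$
When $K^2/N\to0$ we find its sharp constant. At $K=1$ this is the constant of Liu, Gao and Samworth. When $K$ grows like a power of $N$, the break is detectable even though every date carries less energy than the single-date threshold. When $K\to\infty$ and $N=O(K^2)$ there is no sharp threshold, and we find the whole maximin power function. In both cases a member of the GS family attains the bound.

Several ingredients are classical. Our weight on dates is that of the best linear unbiased estimator of the mean of an Ornstein–Uhlenbeck process (Grenander, 1950), and choosing weights to equalize power goes back to Gastwirth (1966). The constant for few dates has the form of the sparse mixture boundary of Ingster (1997) and Donoho and Jin (2004). Pairing a convexity bound with a second moment bound follows Ingster and Suslina (2003). What we add is the reduction of staggered regression breaks to such a problem. The sparse objects are the dates, while the change in the coefficients is dense. The reduction must allow dates to cluster and to carry unequal energies, and it must hide which coefficient breaks at which date.

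Section 2 gives the model and the two optimality theorems. Section 3 removes the need to know $K$. Section 4 describes the limit experiment under fixed trimming and shows that the customary tests are not maximin. The proofs are in the appendices.

## 2. Maximin Testing

We use the growing-dimensional version of the Gaussian design in which GS study optimality, and give each coefficient its own date:
$$
y_t=x_t'\gamma+\sum_{j=1}^p\frac{\vartheta_j\,(1\{t/T\le\psi_j\}-\psi_j)}{\sqrt{T\psi_j(1-\psi_j)}}\,x_{tj}+\nu_t,\qquad t=1,\dots,T. \tag{2.1}
$$
The $\nu_t$ are i.i.d. normal with known variance, set to one. The regressors are nonrandom, or independent of the errors and conditioned upon. The vector $\gamma\in\mathbb R^p$ is unknown. The dates $\psi_j$ lie in $\Psi=[c_1,c_2]$, where $0<c_1<c_2<1$ may depend on $T$. The null hypothesis is $H_0:\vartheta=0$.

The *energy* of a break is $\sum_j\vartheta_j^2$. Let $\Theta(K,\mathcal E)$ be the set of parameters with energy at least $\mathcal E$ whose nonzero $\vartheta_j$ have at most $K$ distinct dates. For fixed $\alpha\in(0,1)$, the maximin power is
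$$
\beta_T(K,\mathcal E)=\sup_{\varphi}\ \inf_{\Theta(K,\mathcal E)}E\varphi ,
$$
where $\varphi$ ranges over all tests of level $\alpha$.

### 2.1 Staggered Breaks and the Wald Process

Let $W_T(\psi)$ be the known-variance Wald statistic for a common break at $\psi$. It equals the reduction in the residual sum of squares from splitting the sample there. The statistics of GS are
$$
\mathcal Z_T(\psi)=\frac{W_T(\psi)-p}{\sqrt{2p}},\qquad
Exp\mathcal Z_T(\mathfrak c)=\frac{\sqrt2}{\mathfrak c}\log\int_\Psi\exp\Big(\frac{\mathfrak c}{\sqrt2}\mathcal Z_T(\psi)\Big)dJ(\psi).
$$
The values $\mathfrak c=0$ and $\mathfrak c=\infty$ stand for $\int\mathcal Z_T\,dJ$ and $\sup_\Psi\mathcal Z_T$.

We identify a date $\psi$ with its log-odds $u=\log\{\psi/(1-\psi)\}$, and $\Psi$ with an interval $[u_-,u_+]$. Define
$$
\lambda=\delta_{u_-}+\delta_{u_+}+\text{Lebesgue measure on }[u_-,u_+],\qquad N=u_+-u_-+2,\qquad J^*=\lambda/N .
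$$
On the original scale, the continuous part of $J^*$ has density $1/\{N\psi(1-\psi)\}$. Direct integration gives
$$
\int e^{-|u-v|}\,d\lambda(v)=2\qquad\text{for every }u\in[u_-,u_+]. \tag{2.2}
$$

For finite measures $\mu,\mu'$ on $[u_-,u_+]$, write $|\mu|$ for the total mass and put
$$
m_\mu(u)=\int e^{-|u-v|}d\mu(v),\qquad \langle\mu,\mu'\rangle=\int m_\mu\,d\mu'.
$$
The *energy measure* of a break is $\mu=(2p)^{-1/2}\sum_j\vartheta_j^2\delta_{u_j}$. Lemma C.1 shows that $E\mathcal Z_T(u)=(1+o(1))m_\mu(u)$.

Let $\|\cdot\|$ be the spectral norm and set
$$
\tau_T=\sup_{\psi\in\Psi}\max\Big\{\Big\|\frac1{T\psi}\sum_{t\le T\psi}x_tx_t'-I\Big\|,\ \Big\|\frac1{T(1-\psi)}\sum_{t>T\psi}x_tx_t'-I\Big\|\Big\}.
$$

**Assumption 1.** As $T\to\infty$, $p\to\infty$, $\sqrt p\,\tau_T\to0$ and $N/p\to0$.

For fixed $\Psi$, this is the rate that GS require of the Gram matrix, written for orthonormal regressors. Standard bounds for sample covariance matrices show that it holds in probability for i.i.d. $\mathcal N(0,I)$ regressors if $\log T=o(p)$ and $T\min(c_1,1-c_2)/p^2\to\infty$. For example, $p=[T^{1/4}]$ and $c_1=1-c_2=T^{-1/4}$ are allowed, and then $N\sim\frac12\log T$.

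### 2.2 Asymptotic Optimality

The null law of $Exp\mathcal Z_T(\mathfrak c)$ is free of $\gamma$ and can be simulated. Consider the test that uses $J=J^*$ and rejects above the $1-\alpha$ null quantile. Let $\pi_T(\mathfrak c;K,\mathcal E)$ be the infimum of its power over $\Theta(K,\mathcal E)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$
\mathcal I(x)=\int_0^x\frac{e^s-1}{s}\,ds .
$$

**Theorem 2.1 (many dates).** *Let Assumption 1 hold, with $K\to\infty$ and $N=O(K^2)$. Let $\mathcal E=\mathfrak cK\sqrt p$, where $\mathfrak c=\mathfrak c_T$ satisfies*
$$
\frac{2K^2}{N}\,\mathcal I(\mathfrak c^2/2)\to h^2,\qquad 0<h<\infty .
$$
*Then*
$$
\lim\beta_T(K,\mathcal E)=\lim\pi_T(\mathfrak c;K,\mathcal E)=\Phi(h-z_\alpha).
$$

Thus each fixed $\mathfrak c\in(0,\infty)$ gives an asymptotically maximin test when $K$ is proportional to $\sqrt N$. The competitors include all tests, whether or not they use the Wald process. With fewer dates there is a sharp threshold.

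**Theorem 2.2 (few dates).** *Let Assumption 1 hold, with $K\ge1$ and $K^2/N\to0$. Define*
$$
\mathfrak c_*=\begin{cases}2\big(\sqrt{\log N}-\sqrt{\log K}\big),&K\le N^{1/4},\\[2pt] \sqrt{2\log(N/K^2)},&K>N^{1/4}.\end{cases}
$$
*Let $\mathcal E=\mathfrak cK\sqrt p$, where $\mathfrak c/\mathfrak c_*\to r\in(0,\infty)$.*

*(i) If $r>1$, then $\pi_T(\mathfrak c;K,\mathcal E)\to1$.*

*(ii) If $r<1$, then $\beta_T(K,\mathcal E)\to\alpha$.*

At $K=1$ the threshold is $2\sqrt{p\log N}$, which agrees with Theorem 5 of Liu, Gao and Samworth (2021) when $N\asymp\log T$. Up to subsequences, the two theorems omit only the case in which both $K$ and $N$ are bounded. There we obtain just the order $\sqrt p$, from Theorem 3.1 and from Lemma C.6 applied to a point mass.

**Remark.** Suppose the limiting Gram matrix is $P\ne I$. Since $W_T$ is invariant to invertible linear transformations of $x_t$, the theorems apply to coefficients in any orthonormalized basis, and the test need not know that basis. Suppose instead that the original coefficients each break once, and that the eigenvalues of $P$ lie in a fixed interval $[\underline e,\bar e]\subset(0,\infty)$. The proof of Lemma C.1(iii) then gives $E\mathcal Z_T\ge(1+o(1))\underline e\,m_\mu$. The lower bounds on power therefore hold with the energy multiplied by $\underline e$. We do not claim sharp constants in that case.

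## 3. Tests That Do Not Require the Number of Dates

In Theorem 2.1, $\mathfrak c\to0$ when $K^2/N\to\infty$. This suggests the linear statistic
$$
Ave_T=\frac1{\sqrt{2N}}\Big\{\mathcal Z_T(c_1)+\mathcal Z_T(c_2)+\int_{c_1}^{c_2}\frac{\mathcal Z_T(\psi)}{\psi(1-\psi)}\,d\psi\Big\}.
$$

**Theorem 3.1.** *Let Assumption 1 hold. Along any sequence of parameters with $\sum_j\vartheta_j^2/\sqrt{pN}\to h\in[0,\infty]$,*
$$
P(Ave_T>z_\alpha)\to\Phi(h-z_\alpha).
$$
*For $0<h<\infty$, this test is asymptotically maximin over $\Theta(K,h\sqrt{pN})$ whenever $K^2/N\to\infty$.*

The test uses normal critical values, and its limiting power does not depend on the timing of the breaks. For $\Psi=[0.15,0.85]$ we have $N\approx5.47$, so each trimming point receives about 18% of the weight.

The boundary for few dates can also be reached without knowing $K$. Let $E_0$ denote expectation under $H_0$. For $a>0$ put
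$$
Y_u=\frac{e^{a\mathcal Z_T(u)}}{E_0e^{a\mathcal Z_T(u)}},\qquad S(a)=\int Y_u\,d\lambda(u),\qquad g(a)=\min_{0\le s\le1}\Big\{\frac{\log N}{1+s}+\frac{sa^2}2\Big\}. \tag{3.1}
$$
Note that $S(a)$ is an increasing function of $Exp\mathcal Z_T(\sqrt2a)$ with weight $J^*$. Define
$$
Ada_T=\max_{a=1,2,\dots,\lceil\sqrt{8\log N}\rceil}e^{-g(a)-a}\{S(a)-N\}.
$$

**Theorem 3.2.** *Under the conditions of Theorem 2.2(i), the level $\alpha$ test that rejects for large $Ada_T$ has power tending to one uniformly over $\Theta(K,\mathcal E)$.*

One may spend level $\epsilon$ on $Ada_T$ and $\alpha-\epsilon$ on $Ave_T$. The combined test attains the sharp boundary for every $K=o(\sqrt N)$ and the optimal order for every $K$. When $K/\sqrt N\to\infty$, its loss relative to the maximin power vanishes as $\epsilon\downarrow0$.

## 4. The Limit Experiment under Fixed Trimming

For a finite nonzero measure $\mu$, define a weight on alternatives as follows.

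- Draw the dates $u_j$ i.i.d. from $\mu/|\mu|$.
- Independently, draw the $\vartheta_j$ i.i.d. from $\mathcal N(0,\theta^2)$, where $\theta^2=|\mu|\sqrt{2/p}$.
- Choose $\gamma$ so that the mean of $y$ is orthogonal to the regressors.

Let $P_\mu$ be the resulting law of $y$, let $P_0=\mathcal N(0,I_T)$, and put $\ell_\mu=dP_\mu/dP_0$. A point mass of size $\mathfrak c/\sqrt2$ gives the weight that GS place on break sizes at one date. Let $\mathcal Z$ be the centered Gaussian process with covariance $e^{-|u-v|}$, which is their limit process on the log-odds scale.

**Proposition 4.1.** *Let Assumption 1 hold with $\Psi$ fixed, and let $\mu_T=(1+o(1))\mu$ for a fixed $\mu\neq0$. Under $P_0$, $\mathcal Z_T\Rightarrow\mathcal Z$ in $\ell^\infty(\Psi)$ and*
$$
\log\ell_{\mu_T}=\int\mathcal Z_T\,d\mu-\tfrac12\langle\mu,\mu\rangle+o_p(1).
$$
*Under $P_{\mu_T}$, $\mathcal Z_T\Rightarrow\mathcal Z+m_\mu$.*

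With independent dates, a linear average therefore maximizes weighted average power at every magnitude. For fixed $p$ and a common date, the average arises only in the limit of small breaks (Andrews and Ploberger, 1994).

The limit has a familiar form. With $s=e^{2u}$, the process $\sqrt s\,(\mathcal Z+m_\mu)$ is a Brownian motion in $s$ with drift rate $\int_{v>u}e^{-v}d\mu(v)$. This rate is nonincreasing, so the problem is one of monotone regression in white noise, and common breaks are the drifts with one step. The geometry of the associated cones is studied by Kabluchko (2026) and is not needed here.

**Corollary 4.2.** *Let Assumption 1 hold with $\Psi$ fixed, and let $0<h<\infty$. Fix $\mathfrak c\in[0,\infty]$ and a probability measure $J$ with $(\mathfrak c,J)\ne(0,J^*)$. The worst-case power over $\Theta(p,h\sqrt{pN})$ of the level $\alpha$ test based on $Exp\mathcal Z_T(\mathfrak c)$ has limit superior strictly below $\Phi(h-z_\alpha)$.*

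This covers the supremum test of Andrews (1993) and every exponential test with uniform weight. Against the least favorable staggering, each of these statistics behaves like a multiple of $Ave_T$ plus independent noise.

## 5. Conclusion

Allowing the coefficients to break at different dates gives the exponential tests a maximin interpretation. The weight $J^*$ makes all dates equally hard, and the optimal $\mathfrak c$ is the energy per date divided by $\sqrt p$. The cost of staggering grows with $K$ until $K$ is of order $\sqrt N$, and then levels off.

Our optimality results assume Gaussian errors of known variance and strictly exogenous, asymptotically orthonormal regressors. We have not extended them to lagged dependent variables, and we have not found the power at the threshold $r=1$ in Theorem 2.2.

## Appendix A. Proofs of Theorems 2.1 and 2.2

Throughout, $T$ is large, $C$ is a generic constant and $\tau=\tau_T$. We pass to subsequences freely. Uniform claims are proved along arbitrary sequences of alternatives.

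Let $X$ be the design matrix and $M$ its residual maker. Let $X_u$ be $X$ with the rows $t>T\psi$ set to zero, and put
$$
D_u=\frac{MX_u}{\sqrt{T\psi(1-\psi)}},\qquad Q_u=D_u(D_u'D_u)^{-1/2},\qquad \xi_u=Q_u'\nu,\qquad d_u=Q_u'Ey .
$$
Then $W_T(u)=|\xi_u+d_u|^2$ and $\xi_u\sim\mathcal N(0,I_p)$. Also $M\,Ey=B\vartheta$, where $B$ has columns $D_{u_j}e_j$ and $e_j$ is the $j$th unit vector. A superscript $0$ marks a statistic computed from $\nu$ in place of $y$.

Set $a=\mathfrak c/\sqrt2$ and $S=S(a)$. An alternative lies in $\Theta(K,\mathcal E)$ exactly when its energy measure has at most $K$ atoms and mass at least $Ka$. In both theorems, $a=O(\sqrt{\log p})$ and $Ka=O(\sqrt N)=o(\sqrt p)$.

**A lower bound on the statistic.** Fix $\delta\in(0,1/4)$ and an alternative in $\Theta(K,\mathcal E)$ with energy measure $\mu$. The variable $\zeta_u=d_u'\xi_u/|d_u|$ is standard normal, and
$$
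W_T(u)\ge|\xi_u|^2-\zeta_u^2/\delta+(1-\delta)|d_u|^2 .
$$
Let $\tilde\mu$ be $\mu$ rescaled to have mass $(1-2\delta)Ka$. Put $\tilde m=m_{\tilde\mu}$ and $\tilde Y_u=Y_u^0\exp\{-a\zeta_u^2/(\delta\sqrt{2p})\}$. Lemma C.1(iii) gives $Y_u\ge\tilde Y_ue^{a\tilde m(u)}$.

Under the measure with density $Y_u^0$, the vector $\xi_u$ is $\mathcal N(0,(1-a\sqrt{2/p})^{-1}I)$. Hence $EY_u^0\zeta_u^2\le2$ and $0\le E(Y_u^0-\tilde Y_u)\le Ca/(\delta\sqrt p)$. Since $N=o(p)$,
$$
S\ge S^0+\Gamma-o_p(a\sqrt N),\qquad\text{where }\ \Gamma=\int\tilde Y_u\,(e^{a\tilde m(u)}-1)\,d\lambda(u). \tag{A.1}
$$

Let $\phi(x)=e^{ax}-1$ on $[0,a]$, continued along its tangent line for $x>a$. Then $\phi(x)\le\min(e^{ax}-1,\ ae^{a^2}x)$, and Lemma C.5 gives
$$
\Sigma:=\int\phi(\tilde m)\,d\lambda\ge2K\,\mathcal I\big((1-2\delta)a^2\big). \tag{A.2}
$$

Put $\bar m=\max\tilde m$, so that $\bar m\ge(1-2\delta)a$. If $N\to\infty$, there is an interval of length $\delta$ on which $\tilde m\ge(1-\delta)\bar m$. The average of $\log\tilde Y_u$ over this interval is $-a^2/2+O_p(a)$, by Lemma C.3. Jensen's inequality then gives
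$$
\Gamma\ge\delta\,\big(e^{(1-\delta)a\bar m}-1\big)\exp\{-a^2/2+O_p(a)\}. \tag{A.3}
$$

**A weight on alternatives.** Put $\bar a=(1+p^{-1/4})a$. If $\mu=\bar a\sum_{i\le K}\delta_{w_i}$, the energy under the weight of Section 4 is $K\bar a\sqrt{2p}\,\chi^2_p/p$. That weight therefore gives $\Theta(K,\mathcal E)$ probability tending to one.

Suppose $N\to\infty$ and $K=O(\sqrt N)$. Split $[u_-,u_+]$ into $K$ cells of length $n=(N-2)/K$. Draw the $w_i$ independently, with $w_i$ uniform on cell $i$ less its initial segment of length $\sqrt n$. Let $\bar P$ and $\bar\ell$ be the averages of $P_\mu$ and $\ell_\mu$ over these draws.

For two independent draws, $\sum_{i\ne k}e^{-|w_i-w_k'|}\le CKe^{-\sqrt n}$, and $a^2Ke^{-\sqrt n}\to0$. Moreover $\int_{\mathbb R}\{\exp(xe^{-|v|})-1\}dv=2\mathcal I(x)$, so that
$$
E\exp\big(xe^{-|w_i-w_i'|}\big)\le1+\frac{2\mathcal I(x)}{n-\sqrt n}.
$$
Lemma C.6 now yields
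$$
\log E_0\bar\ell^{\,2}\le(1+o(1))\frac{2K^2}N\,\mathcal I\big((1+o(1))a^2\big)+o(1). \tag{A.4}
$$

**Proof of Theorem 2.1.** Since $\mathcal I(x)\ge x$, the sequence $a$ is bounded and $Ka\asymp\sqrt N$. We may assume $a\to a_0\ge0$. If $a_0>0$, then $N\asymp K^2\to\infty$. Put $\sigma_T^2=2N\mathcal I(a^2)$ and $U_T=(S-N)/\sigma_T$. By Lemma C.4, $U_T^0\to_d\mathcal N(0,1)$. We claim that
$$
\liminf\ \inf_{\Theta(K,\mathcal E)}P(U_T>x)\ge\Phi(h-x)\qquad\text{for every }x. \tag{A.5}
$$

By (A.2), $\liminf\Sigma/\sigma_T\ge h(1-C\delta)$. In view of (A.1), and because $\delta$ is arbitrary, it suffices to show that either $\Gamma\ge(1-o_p(1))\Sigma$ or $\Gamma/\sigma_T\to_p\infty$. Let $\Gamma_1=\int\tilde Y_u\phi(\tilde m(u))\,d\lambda(u)$, so that $\Gamma\ge\Gamma_1$. There are three cases.

1. If $a_0=0$, then $\sup_uE|\tilde Y_u-1|\to0$. Hence $\Gamma_1=(1+o_p(1))\Sigma$.
2. If $a_0>0$ and $\bar m\le N^{1/4}$, then $E\Gamma_1=(1+o(1))\Sigma$. Lemma C.2 gives $\operatorname{var}\Gamma_1\le CN^{1/4}\Sigma=o(\Sigma^2)$, so the same conclusion holds.
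3. If $a_0>0$ and $\bar m>N^{1/4}$, then (A.3) gives $\Gamma/\sigma_T\to_p\infty$.

This proves (A.5), and so $\liminf\pi_T\ge\Phi(h-z_\alpha)$. As $\pi_T\le\beta_T$, it remains to show that $\limsup\beta_T\le\Phi(h-z_\alpha)$.

If $a_0>0$, (A.4) gives $\limsup E_0\bar\ell^{\,2}\le e^{h^2}$. The bound follows from (A.5) and Lemma C.7.

If $a_0=0$ and $N$ is bounded, let $w_i$ be the $i/K$ quantile of $J^*$ and put $\mu=\bar a\sum_i\delta_{w_i}$. The distribution functions of $\mu/|\mu|$ and $J^*$ differ by at most $1/K$. By (2.2), $m_\mu=K\bar a\{2/N+O(1/K)\}$ uniformly. Hence $\langle\mu,\mu\rangle\to h^2$, and Lemmas C.6 and C.7 apply.

If $a_0=0$ and $N\to\infty$, fix $\kappa>0$ and put $K'=\lceil\kappa\sqrt N\rceil$. Eventually $K'\le K$, so $\beta_T(K,\mathcal E)\le\beta_T(K',\mathcal E)$. For $K'$, the role of $a$ is played by $Ka/K'\to h/(\sqrt2\kappa)$. The case $a_0>0$ therefore applies with $h^2$ replaced by $2\kappa^2\mathcal I(h^2/(2\kappa^2))$. This tends to $h^2$ as $\kappa\to\infty$. ∎

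**Proof of Theorem 2.2.** Put $b_N=\sqrt{2\log N}$, $b_K=\sqrt{2\log K}$ and $a_*=\mathfrak c_*/\sqrt2$. Then $a_*=b_N-b_K$ if $b_K\le b_N/2$, and $a_*^2=b_N^2/2-b_K^2$ otherwise. In both cases $a_*\to\infty$ and $a_*\le b_N$. We may assume $b_K/b_N\to b$.

*Part (i).* With $x=\min(a,b_K)$, define
$$
f(a)=\log K+a^2/2+ax-x^2/2 .
$$
The minimum in (3.1) is attained when $1+s$ is the point of $[1,2]$ nearest to $b_N/a$. Substitution shows that $f(a_*)=g(a_*)$, and that
$$
f'(a)=a+\min(a,b_K),\qquad g'(a)=\min\{a,(b_N-a)_+\}.
$$
For $a\ge a_*$ we have $g'(a)\le\min(a,b_K)$. If $b_K\le b_N/2$, this holds because $b_N-a\le b_K$. Otherwise it holds because $g'\le b_N/2$. Consequently
$$
f(a)-g(a)\ge(a^2-a_*^2)/2. \tag{A.6}
$$

We claim that for each $\eta>0$, if $\delta$ is small enough,
$$
P\{\log\Gamma\ge f(a)-\eta a^2\}\to1. \tag{A.7}
$$
If $b=0$, then $f(a)=a^2/2+o(a^2)$, and (A.7) follows from (A.3) and $\bar m\ge(1-2\delta)a$. If $\bar m\ge\log^2N$, it again follows from (A.3), since $f(a)$ and $a^2$ are $O(\log N)$.

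Suppose then that $b>0$ and $\bar m<\log^2N$. Fix a small $\epsilon>0$, put $x_1=(1-\epsilon)x$, and let
$$
F_u=\{\mathcal Z_T^0(u)\ge x_1,\ \zeta_u^2\le\delta\sqrt{2p}\}.
$$
By rotation invariance, $q=P(F_u)$ does not depend on $u$. Cramér's moderate deviation theorem gives $P\{\mathcal Z_T^0(u)\ge x_1\}\sim1-\Phi(x_1)$, because $x_1=o(p^{1/6})$. The second condition in $F_u$ fails with probability smaller than any power of $1/p$. Thus $q=\exp\{-x_1^2/2+o(a^2)\}$.

The variable $\Gamma_2=\int1_{F_u}\phi(\tilde m(u))\,d\lambda(u)$ has mean $q\Sigma$. By Lemma C.2, its variance is at most $Cq\Sigma\,ae^{a^2}\log^2N$. Using (A.2) and $\log\mathcal I(z)\sim z$ as $z\to\infty$, we get
$$
\frac{\operatorname{var}\Gamma_2}{(E\Gamma_2)^2}\le C\log^2N\,\exp\{x_1^2/2-b_K^2/2+2\delta a^2+o(a^2)\}.
$$
Here $x_1\le(1-\epsilon)b_K$, $a=O(b_K)$ and $b_K^2\asymp\log N$. The ratio therefore tends to zero if $\delta$ is small relative to $\epsilon$. On $F_u$ we have $\log\tilde Y_u\ge ax_1-a^2/2-o(a^2)$. Hence, with probability tending to one,
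$$
\log\Gamma\ge ax_1-\frac{a^2}2-\frac{x_1^2}2+\log K+(1-2\delta)a^2-o(a^2)\ge f(a)-(\epsilon+2\delta)a^2-o(a^2).
$$
This proves (A.7).

Lemma C.3 gives $S^0-N=O_p(e^{g(a)})$, and $\sqrt N\le e^{g(a)}$. Combining these facts with (A.1), (A.6) and (A.7), we find
$$
\inf_{\Theta(K,\mathcal E)}P\big\{S-N\ge e^{g(a)+\epsilon_0a^2}\big\}\to1,\qquad\text{where }\epsilon_0=(1-r^{-2})/4. \tag{A.8}
$$
By Lemma C.3 again, the critical value of $S-N$ is at most $Ce^{g(a)}$. This proves (i).

*Part (ii).* It suffices to show that $\bar P$ and $P_0$ are at total variation distance $o(1)$. If $K>N^{1/4}$, this follows from (A.4), because $\mathcal I(z)\le e^z$ and $a^2\sim r^2\log(N/K^2)$.

Now let $K\le N^{1/4}$. We modify $\bar P$ twice, at total variation cost $o(1)$, to obtain a product likelihood ratio. Recall that $\theta^2=K\bar a\sqrt{2/p}\to0$.

*Step 1: making the cells orthogonal.* Take $V_u$ and $\Omega_u$ from Lemma C.2. For an admissible date $w$ in a cell with left endpoint $w_0$, define the $T\times p$ matrix $\tilde Q_w$ by
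$$
\tilde Q_w'\nu=(\Omega_w-\Omega_{w_0})^{-1/2}(V_w-V_{w_0}).
$$
Its columns are orthonormal. Because $V$ has independent increments, $\tilde Q_w'\tilde Q_{w'}=0$ for dates in different cells. Within a cell, $\|\tilde Q_w'\tilde Q_{w'}\|\le2e^{-|w-w'|/2}$.

Since $D_w'\nu=e^{-w/2}(I+O(\tau))V_w$ and $w-w_0\ge\sqrt n$, we have $\|D_w-\tilde Q_w\|\le C\epsilon_T$, where $\epsilon_T=\tau+e^{-\sqrt n/2}$. Given all the dates $u_j$, the law of $y$ is $\mathcal N(0,I+\theta^2BB')$, and $\|B\|\le2$ by Lemma C.1(ii). Let $\tilde B$ have columns $\tilde Q_{u_j}e_j$. In the Frobenius norm,
$$
\theta^2\|BB'-\tilde B\tilde B'\|_F\le C\theta^2\sqrt p\,\epsilon_T\le CKa\,\epsilon_T\to0 .
$$
Both covariance matrices dominate $I$, so their Kullback–Leibler divergence tends to zero uniformly in the dates. By Pinsker's inequality we may replace $B$ by $\tilde B$.

*Step 2: removing the assignment of coefficients to dates.* Condition on $w_1,\dots,w_K$ and put $z_{ij}=e_j'\tilde Q_{w_i}'y$. These variables are i.i.d. standard normal under $P_0$. Let $l_v$ be the density of $\mathcal N(0,1+v)$ relative to $\mathcal N(0,1)$, and define on $\mathbb R^K$
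$$
f_1(z)=\frac1K\sum_{i\le K}l_{\theta^2}(z_i),\qquad f_2(z)=\prod_{i\le K}l_{\theta^2/K}(z_i).
$$
The likelihood ratio after Step 1 is $\prod_jf_1(z_{\cdot j})$. From $E_0\,l_vl_{v'}=(1-vv')^{-1/2}$ we obtain
$$
E_0(f_1-f_2)^2=1+\frac{(1-\theta^4)^{-1/2}-1}K-2\Big(1-\frac{\theta^4}K\Big)^{-1/2}+\Big(1-\frac{\theta^4}{K^2}\Big)^{-K/2}=O\Big(\frac{\theta^8}K\Big).
$$
Also $f_2\ge e^{-\theta^2/2}$, so the chi-square divergence of $f_1$ from $f_2$ is $O(\theta^8/K)$. The Kullback–Leibler divergence of the $p$-fold products is therefore $O(p\theta^8/K)=O(K^3a^4/p)=o(1)$. We may replace $f_1$ by $f_2$.

*Step 3: the product bound.* After averaging over the $w_i$, the likelihood ratio is $\prod_i\bar Y_i$. Here $\bar Y_i$ is the average, over admissible $w$ in cell $i$, of $\hat Y_w=\prod_jl_{\theta^2/K}(e_j'\tilde Q_w'y)$. The $\bar Y_i$ are independent under $P_0$. Each $\hat Y_w$ has the null law of $Y_u$, with $a$ replaced by $\bar a/(1+\theta^2/K)\sim a$.

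We use a fractional moment, a standard device that also appears in Lemma 3.1 of Reale, Price and Robertson (2026). Write $\bar Y_i-1=R_1+R_2$, where $R_1$ and $R_2$ are the centered averages of $\hat Y_w1\{\hat Y_w\le n\}$ and $\hat Y_w1\{\hat Y_w>n\}$. Then
$$
\big(\bar Y_i^{1/2}-1\big)^2\le\min\{(\bar Y_i-1)^2,\ |\bar Y_i-1|\}\le4R_1^2+2|R_2| .
$$
Fix $s\in(0,1]$. The proof of Lemma C.2, applied within a cell, gives $E_0R_1^2\le Cn^{-1}n^{1-s}E_0\hat Y_w^{1+s}$. Also $E_0|R_2|\le2n^{-s}E_0\hat Y_w^{1+s}$. Squared Hellinger distance is subadditive over products. By Lemma C.3, the squared distance to $P_0$ is thus at most
$$
CKn^{-s}E_0\hat Y_w^{1+s}=\exp\Big[\frac{s(1+s)b_N^2}2\Big\{r^2(1-b)^2-\frac1{1+s}+\frac{b^2}s+o(1)\Big\}\Big].
$$
For $b\le1/2$, the supremum of $(1+s)^{-1}-b^2/s$ over $(0,1]$ is $(1-b)^2$. Since $r<1$, some fixed $s$ makes the bound tend to zero. ∎

## Appendix B. Proofs of remaining results

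**Proof of Theorem 3.1.** We have
$$
\sqrt{2N}\,(Ave_T-Ave_T^0)=\frac1{\sqrt{2p}}\int|d_u|^2d\lambda+\frac2{\sqrt{2p}}\int d_u'\xi_u\,d\lambda .
$$
By Lemma C.1(iii) and (2.2), the first term is $(2+o(1))|\mu|$. By Lemma C.2, the second has variance at most $C|\mu|/\sqrt p$. Put $h_T=\sum_j\vartheta_j^2/\sqrt{pN}=|\mu|\sqrt{2/N}$. Then
$$
Ave_T=Ave_T^0+(1+o(1))h_T+o_p(\sqrt{h_T}),
$$
and Lemma C.4(i) gives the limit. The maximin claim follows from Theorem 2.1, because $\mathcal I(x)\sim x$ as $x\to0$. ∎

**Proof of Theorem 3.2.** By Lemma C.3, $P_0(Ada_T>x)\le C\sum_{a\ge1}e^{-a}/x$ for $x\ge1$. The critical value is therefore bounded above. Lowering $\mathcal E$ enlarges $\Theta(K,\mathcal E)$. We may thus assume that $a=\mathfrak c/\sqrt2$ is an integer and that $a/a_*\to r\in(1,2)$. This integer belongs to the grid, and (A.8) shows that $Ada_T\to_p\infty$ uniformly. ∎

**Proof of Proposition 4.1.** The null limit is the Gaussian case of Theorem 2.1 of GS. We verify it under our conditions. Finite linear combinations of the $\mathcal Z_T(u)$ are centered Gaussian quadratic forms whose matrices have norm $O(p^{-1/2})$. Their covariances converge by Lemma C.1(i), which gives finite-dimensional convergence.

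For tightness, note that $\mathcal M_u=(|V_u|^2-\operatorname{tr}\Omega_u)/\sqrt{2p}$ is a martingale. For $u<v$,
$$
\operatorname{var}(\mathcal M_v-\mathcal M_u)=\operatorname{tr}(\Omega_v^2-\Omega_u^2)/p\le C(v-u+\tau).
$$
The fourth moment of a centered Gaussian quadratic form is at most 15 times its squared variance. Partition the dates into intervals of length $\delta$. By Doob's inequality, the probability that $\mathcal M$ oscillates by more than $\epsilon$ on one of them is at most $C\delta^{-1}(\delta+\tau)^2\epsilon^{-4}$. So $\mathcal M$ is asymptotically tight. Under $H_0$, $W_T(u)=V_u'\Omega_u^{-1}V_u$, and hence $\mathcal Z_T(u)=e^{-u}\mathcal M_u+O_p(\sqrt p\,\tau)$ uniformly. This proves $\mathcal Z_T\Rightarrow\mathcal Z$.

Put $h^2=\langle\mu,\mu\rangle$ and $U_T=h^{-1}\int\mathcal Z_Td\mu$. Let $\hat\mu$ be the energy measure of an alternative drawn from the weight. By the law of large numbers, $|\hat\mu|\to_p|\mu|$ and $\langle\hat\mu,\mu\rangle\to_ph^2$. By Lemma C.1(iii), $\int d_u'\xi_u\,d\mu/\sqrt p=O_p(p^{-1/4})$, and so $U_T=U_T^0+h+o_p(1)$. Lemmas C.6 and C.7 give the expansion of $\log\ell_{\mu_T}$. Le Cam's third lemma gives the last claim. ∎

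**Proof of Corollary 4.2.** Take $\mu=h\sqrt{N/2}\,J^*$ and $\mu_T=(1+p^{-1/4})\mu$. The corresponding weight gives $\Theta(p,h\sqrt{pN})$ probability tending to one. Write $\bar{\mathcal Z}=\int\mathcal Z\,dJ^*$ and $\mathcal Z^\perp=\mathcal Z-\bar{\mathcal Z}$. By (2.2), $\bar{\mathcal Z}\sim\mathcal N(0,2/N)$ is independent of $\mathcal Z^\perp$, and $m_\mu$ is the constant $h\sqrt{2/N}$. In the limit, the alternative thus shifts $\bar{\mathcal Z}$ and leaves $\mathcal Z^\perp$ unchanged.

The statistic has the form $F(\mathcal Z_T)$, where $F$ is continuous, $F(0)=0$, and $F(z+c)=F(z)+c$ for constants $c$. Its null limit is $\bar{\mathcal Z}+F(\mathcal Z^\perp)$, which has a positive density. By the uniqueness part of the Neyman–Pearson lemma, its limiting power is below $\Phi(h-z_\alpha)$ unless $F(\mathcal Z^\perp)$ is almost surely constant.

The law of $\mathcal Z$ has full support in $C[u_-,u_+]$. Constancy would therefore force $F(z)=\int z\,dJ^*$ for every continuous $z$. For $\mathfrak c=0$ this means $J=J^*$. For $0<\mathfrak c<\infty$, Jensen's inequality shows that $F$ is odd only if $J$ is a point mass, and $F$ is then a point evaluation. For $\mathfrak c=\infty$, $F$ is not odd. Hence only $(0,J^*)$ attains the bound. ∎

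## Appendix C. Lemmas

Assumption 1 is in force throughout, and $\rho(u,v)=e^{-|u-v|/2}$. Matrix remainders are in spectral norm and are uniform in the dates.

**Lemma C.1.**

*(i) Both $D_u'D_v$ and $Q_u'Q_v$ equal $\rho(u,v)(I+O(\tau))$.*

*(ii) If $B$ and $\check B$ have columns $D_{u_j}e_j$ and $D_{v_j}e_j$, then $\|B'\check B-\operatorname{diag}\{\rho(u_j,v_j)\}\|_F\le C\sqrt p\,\tau$.*

*(iii) For every alternative with energy measure $\mu$, $|d_u|^2=(1+O(\sqrt p\,\tau))\sqrt{2p}\,m_\mu(u)$.*

*Proof.* Put $G=X'X$, $G_u=X_u'X_u$ and $\bar G_u=G-G_u$. For $u\le v$,
$$
X_u'MX_v=G_uG^{-1}\bar G_v. \tag{C.1}
$$
Thus $D_u'D_v=\rho(u,v)(I+\Delta_u)(I+\bar\Delta_v)$, where
$$
I+\Delta_u=G_uG^{-1}/\psi,\qquad I+\bar\Delta_u=\bar G_u/\{T(1-\psi)\}.
$$
Both $\Delta_u$ and $\bar\Delta_u$ are $O(\tau)$, which gives (i).

In (ii), entry $(i,j)$ of the difference is bounded in absolute value by
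$$
|(\Delta_{u_i})_{ij}|+|(\bar\Delta_{u_i})_{ji}|+|(\bar\Delta_{v_j})_{ij}|+|(\Delta_{v_j})_{ji}|+C\tau^2 .
$$
Sum the squares of the first two terms over $j$ first, and those of the next two over $i$ first. Each inner sum is the squared norm of one row or column. The total is at most $C(p\tau^2+p^2\tau^4)$.

For (iii), let $\chi$ have entries $\chi_j=\rho(u,u_j)\vartheta_j$. By (i), $|D_u'B\vartheta-\chi|\le C\tau\sum_j|\chi_j|\le C\sqrt p\,\tau|\chi|$. Finally, $|\chi|^2=\sqrt{2p}\,m_\mu(u)$ and $D_u'D_u=I+O(\tau)$. ∎

**Lemma C.2.** *The process $V_u=\sqrt T\,\bar G_u^{-1}X_u'M\nu$ has independent increments and variance $\Omega_u=e^u(I+O(\tau))$. For $u\le v$, the maximal correlation between $\{\xi_w:w\le u\}$ and $\{\xi_w:w\ge v\}$ is at most $2\rho(u,v)$. For any measurable family of square integrable functions $f_u$,*
$$
\operatorname{var}\int f_u(\xi_u)\,d\lambda(u)\le C\int\operatorname{var}f_u(\xi_u)\,d\lambda(u).
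$$

*Proof.* By (C.1), $EV_uV_v'=T\bar G_u^{-1}G_uG^{-1}$ for $u\le v$. This does not depend on $v$, which proves the first claim. Each $\xi_u$ is an invertible linear function of $V_u$, so $\xi$ is Markov. The maximal correlation in question is therefore that of $\xi_u$ and $\xi_v$.

For jointly Gaussian vectors, maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Here that is $\|Q_u'Q_v\|\le2\rho(u,v)$. It follows that
$$
|\operatorname{cov}(f_u(\xi_u),f_v(\xi_v))|\le\rho(u,v)\{\operatorname{var}f_u(\xi_u)+\operatorname{var}f_v(\xi_v)\}.
$$
Now integrate, using $\int\rho(u,v)\,d\lambda(v)\le6$. ∎

**Lemma C.3.** *Uniformly in $0<a\le C\sqrt{\log p}$ and $1\le k\le4$,*
$$
\log E_0e^{a\mathcal Z_T(u)}=a^2/2+O(a^3/\sqrt p),\qquad \log E_0Y_u^k=k(k-1)a^2/2+o(1).
$$
*Moreover, $P_0\{|S(a)-N|>xe^{g(a)}\}\le C/x$ for all $x\ge1$.*

*Proof.* The first two claims follow by expanding $E_0e^{tW_T(u)}=(1-2t)^{-p/2}$. For the third, put $t=xe^{g(a)}$ and split $Y_u$ into $Y_u1\{Y_u\le t\}$ and $Y_u1\{Y_u>t\}$. Apply Chebyshev's inequality and Lemma C.2 to the centered integral of the first part. Apply Markov's inequality to that of the second. For $s\in[0,1]$ this gives
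$$
P_0\{|S(a)-N|>t\}\le CN\,t^{-1-s}E_0Y_u^{1+s}.
$$
At the minimizing $s$ in (3.1), the right side is at most $Cx^{-1-s}$. ∎

**Lemma C.4.** *Under $H_0$:*

*(i) $Ave_T\to_d\mathcal N(0,1)$.*

*(ii) If $a\to0$, or if $a\to a_0\in(0,\infty)$ and $N\to\infty$, then $\{S(a)-N\}/\sqrt{2N\mathcal I(a^2)}\to_d\mathcal N(0,1)$.*

*Proof.* We have $\operatorname{cov}(\mathcal Z_T(u),\mathcal Z_T(v))=\|Q_u'Q_v\|_F^2/p=(1+O(\tau))e^{-|u-v|}$. By (2.2), $\operatorname{var}Ave_T\to1$. Also $Ave_T$ is a centered quadratic form in $\nu$ whose matrix has norm at most $\sqrt{N/(4p)}\to0$. Diagonalizing and applying Lyapunov's theorem gives (i).

If $a\to0$, Taylor's theorem gives $E_0\{(Y_u-1)/a-\mathcal Z_T(u)\}^2\le Ca^2$. Lemma C.2 then reduces (ii) to (i).

In the other case, put $t=a/\sqrt{2p}$ and $R=Q_u'Q_v$. A Gaussian integral gives
$$
E_0Y_uY_v=\det\Big(I-\frac{4t^2}{(1-2t)^2}RR'\Big)^{-1/2}=\exp\{(1+o(1))a^2e^{-|u-v|}\}.
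$$
Hence $\operatorname{var}S(a)\sim2N\mathcal I(a^2)$.

Divide the dates into alternating blocks of lengths $N^{1/4}$ and $N^{1/8}$. By Lemma C.2, the short blocks, any incomplete block and the two atoms contribute variance $o(N)$. By the same lemma, the joint characteristic function of the long block integrals differs from the product of the marginals by $O(Ne^{-N^{1/8}/2})$. Their covariances are negligible for the same reason. There are $O(N^{3/4})$ long blocks, and each centered integral has fourth moment $O(N)$ by Minkowski's inequality. Lyapunov's ratio is thus $O(N^{-1/4})$. ∎

**Lemma C.5.** *Let $\phi$ be convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. If $\mu$ consists of at most $K$ atoms and has mass $Kb$, then*
$$
\int\phi(m_\mu)\,d\lambda\ge2K\int_0^b\frac{\phi(x)}x\,dx .
$$

*Proof.* Write $\mu=\sum_{i\le K}x_i\delta_{w_i}$ with $x_i\ge0$. Since $\phi$ is superadditive, $\phi(m_\mu(u))\ge\sum_i\phi(x_ie^{-|u-w_i|})$.

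Consider an atom of mass $x$ at distance $l$ from one endpoint. Convexity gives $\phi(xe^{-v})\le e^{l-v}\phi(xe^{-l})$ for $v\ge l$. The contribution from that side, including the atom of $\lambda$ at the endpoint, is therefore
$$
\int_0^l\phi(xe^{-v})\,dv+\phi(xe^{-l})\ge\int_0^\infty\phi(xe^{-v})\,dv=:F(x).
$$
The integral in the lemma is thus at least $2\sum_iF(x_i)$. As $F$ is convex, this is at least $2KF(b)$, which is the stated bound. ∎

**Lemma C.6.** *Uniformly over measures $\mu,\mu'$ whose masses are bounded by a sequence that is $o(\sqrt p)$,*
$$
\log E_0\,\ell_\mu\ell_{\mu'}\le(1+o(1))\langle\mu,\mu'\rangle+o(1).
$$

*Proof.* Draw $(u_j,\vartheta_j)$ and $(v_j,\check\vartheta_j)$ independently from the two weights, with variances $\theta^2$ and $\check\theta^2$. Put $H=B'\check B$. Integrating over $y$ and then over the break sizes gives
$$
E_0\ell_\mu\ell_{\mu'}=E\exp(\vartheta'H\check\vartheta)=E\det(I-\theta^2\check\theta^2H'H)^{-1/2}.
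$$
By Lemma C.1(ii), $\|H\|\le2$ and $\|H\|_F^2\le(1+o(1))\sum_je^{-|u_j-v_j|}+o(1)$. Also $\theta^2\check\theta^2=2|\mu||\mu'|/p\to0$. The display is therefore at most
$$
e^{o(1)}\big\{E\exp(\kappa e^{-|u_1-v_1|})\big\}^p,\qquad\text{where }\kappa=(1+o(1))|\mu||\mu'|/p .
$$
Now use $e^{\kappa x}\le1+(e^\kappa-1)x$ on $[0,1]$, together with $Ee^{-|u_1-v_1|}=\langle\mu,\mu'\rangle/(|\mu||\mu'|)$. ∎

**Lemma C.7.** *Let $\ell_T=dP_T/dP_0$ and $h>0$. Suppose that $\limsup E_0\ell_T^2\le e^{h^2}$, that $U_T\to_d\mathcal N(0,1)$ under $P_0$, and that $\liminf P_T(U_T>x)\ge\Phi(h-x)$ for every $x$. Then $\ell_T-e^{hU_T-h^2/2}\to0$ in $P_0$-probability. Moreover, every sequence of level $\alpha$ tests has power at most $\Phi(h-z_\alpha)+o(1)$ against $P_T$.*

*Proof.* Let $Z$ be standard normal, $f(x)=e^{hx-h^2/2}$ and $f_k=\min(f,k)$. Since $f_k$ is bounded, continuous and nondecreasing,
$$
\liminf E_0\ell_Tf_k(U_T)\ge Ef_k(Z+h)=Ef(Z)f_k(Z).
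$$
As $Ef(Z)^2=e^{h^2}$, it follows that
$$
\limsup E_0\{\ell_T-f_k(U_T)\}^2\le E\{f(Z)-f_k(Z)\}^2 .
$$
Letting $k\to\infty$ proves the first claim.

With $c=f(z_\alpha)$, any level $\alpha$ test satisfies $E_0\varphi\ell_T\le c\alpha+E_0(\ell_T-c)_+$. By uniform integrability, the right side converges to $c\alpha+E(f(Z)-c)_+=\Phi(h-z_\alpha)$. ∎
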